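# Four Users Suffice: Undecidability of Linear Regret in Mobile Edge Offloading with Collision Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kim et al. model mobile split learning as a multi-player bandit in which users follow Markov chains and compete for edge servers, and they argue that distributed offloading incurs linear regret. We study how far this lower bound extends when users observe only their own locations, rewards and collisions. For irreducible, aperiodic mobility and known parameters, the optimal regret over $T$ rounds is $\rho T+O(1)$. We prove that it is undecidable whether $\rho>0$. This holds on one fixed network with four users, four servers, one mobile user and a unique optimal allocation at every location. On the same network, it is NP-hard to distinguish zero regret from $\rho\ge c/\log L$, where $L$ is the number of locations and $c>0$ is a constant. In these constructions the mobile user never stays in place. Given unique optimal allocations and a zero-reward server, linear regret becomes decidable if users can stay in place at every location, or if there are at most three users and only one moves.**

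## I. Introduction

In split learning, each user offloads some layers of a model to an edge server. The best assignment of users to servers changes as users move, and users who select the same server collide. Edge-MSL [1] treats this as a bandit problem and compares a central controller with **distributed algorithms**, in which each user decides from its own observations.

The central controller achieves sublinear regret. For distributed algorithms, Theorem 2 of [1] gives a linear lower bound, assuming that a movement alters the optimal allocation with probability $p_m$ in each round. The paper concludes that linear regret is inherent to distributed offloading. Its mobility model, however, allows general Markov chains, including vehicles that know part of their route and could warn other users. This leaves a basic question: **for which mobility patterns is linear regret unavoidable?** We show that *no algorithm can answer this question*, even when only one user moves.

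### A. Challenges: Lower Bounds When Users Can Signal

A user who is left out of the optimal allocation has no reward to lose. Two such users can therefore exchange a bit by colliding at an unused server. A general lower bound must account for every protocol built from these **free signals**.

Known hardness results for decentralized control do not apply directly. Their reductions prescribe what each agent observes and which joint decisions are accepted. We have neither freedom. Our static users observe nothing about the environment except through collisions, and the users choose their own messages. The rewards also fix the allocation completely.

We address both difficulties through the mobility chain. It forces two users to spend every bit they hear on predicting when to vacate their servers. Their only remaining choice is *how this information is encoded*, and we use that choice as their answer in a two-player game.

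### B. The Limits of the Linear Lower Bound

All results assume independent, irreducible and aperiodic mobility chains, zero reward on collision, and no messages other than collisions. Our **contributions** are the following.

- With known parameters, the optimal regret is $\rho T+O(1)$ for a *regret rate* $\rho$ (Theorem 1).
- A fixed four-user network *simulates a class of finite-state two-player games*. Up to absolute constants, $\rho$ is the least probability of losing the game divided by its mean length (Theorem 3).
- On this network, it is *undecidable* whether $\rho>0$ (Theorem 4), and positive rates have no computable positive lower bound (Corollary 1). Distinguishing zero regret from $\rho\ge c/\log L$ is *NP-hard* (Theorem 5).
- For instances with unique optimal allocations and a zero-reward server, we identify two decidable cases. There is an exact criterion when users can always stay in place (Theorem 2), and a decision procedure for at most three users of whom one is mobile (Proposition 2).

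Section II discusses earlier work, and Section III gives the model. Section IV proves the positive results. Section V presents the simulation, Section VI derives the hardness results, and Section VII concludes.

## II. Related Work

In stationary **multi-player bandits**, distributed users can achieve sublinear regret even with heterogeneous rewards [2]. We use the technique of communicating through deliberate collisions from [3]. For **mobile users**, the closest results are Theorem 2 of [1] and an example of Xiong and Li [4], in which players who do not share their changing arm sets keep colliding. Our Theorem 2 turns this type of argument into a criterion. Approximation of optimal policies for randomly active players is studied in [5]. We know of no earlier undecidability result for bandits with collisions.

**Distributed synthesis** is undecidable in general [6], [7]; see [9] for a recent related result. The closest work is that of Berwanger and van den Bogaard [8]. They prove undecidability for two players who receive private words from a finite graph and must agree on a decision. The game in our Theorem 4 is a version of theirs. Our contribution is to realize such games through collisions on a fixed network, while preserving the probability of losing. Synthesis is decidable under hierarchical observation [7], [10], [11], which we use for three users.

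Controlling what a link carries by exhausting its capacity is a familiar device in **network coding**, where undecidability is known when the network is part of the input [12]. Here the network and its binary signals are fixed.

## III. System Model and Problem Formulation

**Physical Model.** There are $U\ge2$ users and $S\ge U$ servers. User $u$ follows an irreducible, aperiodic Markov chain $P_u$ on a finite set of locations, independently of the other users. It is *static* if it has one location. We write $L$ for the total number of locations and $l^t$ for the vector of locations in round $t$. All parameters are rational.

**Offloading and Collisions.** In each round, every user moves, sees its new location and selects one server. If user $u$ at location $l_u$ is alone at server $s$, it receives $Y_uX_{l_u,s}\,\mathrm{Bernoulli}(\mu_{u,s})$. Here $Y_u\in[0,1]$ is its data quality, and $X_{l_u,s}\in\{0,1\}$ indicates whether $s$ is in range. The mean of this reward is the *weight* of $(u,s)$.

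As in [1], any two requests to the same server collide. We use the hard-collision model, in which colliding users receive zero. Each user observes its reward and a *collision bit*, which is 1 if it collided.

**Algorithms.** A distributed algorithm lets each user act on its identity, its own history and shared random bits. Unless stated otherwise, users also know the instance, the horizon and $l^0$. This knowledge only strengthens lower bounds. Servers do not relay messages, so the reservation messages of Edge-MSL:D [1] are outside the model.

We draw all random bits and Bernoulli variables in advance and call them the *seed*. The seed is independent of mobility. Given the seed, each user's choice is a deterministic function of its own locations and past collision bits.

**Regret.** The *loss* in a round is the maximum weight of a matching at $l^t$, minus the total weight of the requests that do not collide. A round with positive loss is an *error*, and $\Delta$ is the least possible positive loss. Regret is expected total loss. Let $V_T(l)$ be the least regret over $T$ rounds from $l^0=l$, and let $v_T=\min_lV_T(l)$.

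**Regular Instances.** A server is *dead* if all its weights are zero at all locations. An instance is *regular* if it has a dead server and, at each location vector, the positive-weight pairs contain a unique maximum-weight matching. Users outside this matching are *idle*. In a regular instance, a round is error-free exactly when every non-idle user is alone at its matched server.

## IV. Bounded or Linear Regret

### A. The Regret Rate

**Theorem 1** (Dichotomy). *Every instance has a rate $\rho\ge0$ and a computable constant $C$ such that, for all $T$ and $l$,*

$$v_T\le\rho T\le v_T+C\qquad\text{and}\qquad |V_T(l)-\rho T|\le C. \tag{1}$$

*Each $v_T$ is a computable rational. Thus $\rho$ can be computed to any additive accuracy, and $\rho>0$ if and only if $v_T>0$ for some $T$.*

*Proof:* Fixing the seed shows that $V_T(l)$ is attained by a deterministic rule that uses only locations and collision bits. There are finitely many such rules, so $V_T(l)$ is a computable rational.

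Condition on the seed and on all locations through round $T$. The rest of the execution is a distributed algorithm started at $l^T$, so $v_{T+T'}\ge v_T+v_{T'}$. By Fekete's lemma, $v_T/T$ converges to $\rho=\sup_Tv_T/T$.

Take a location vector $l^*$ and a deterministic rule attaining $v_T$. From any actual starting point, user $u$ can simulate a virtual copy of $P_u$ started at $l_u^*$. The copy moves independently until it meets the user's real location, and follows the real location afterwards. Let all users apply the rule to their virtual locations.

Collisions depend only on the selected servers, so this reproduces an execution from $l^*$. Once every copy has met its user, real and virtual losses agree. Before then, each round loses at most $U$. The regret is therefore at most $v_T+C$, where $C=U\sum_um_u$ and $m_u$ is the largest expected meeting time of two independent copies of $P_u$. Each $m_u$ is finite and is computed from a linear system.

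This gives $V_T(l)\le v_T+C$. The procedure needs no knowledge of other users' initial locations, so it can be repeated, giving $v_{kT}\le k(v_T+C)$. Letting $k\to\infty$ yields $\rho T\le v_T+C$, and (1) follows. ∎

In [1], the parameters $\mu$ are unknown. On regular instances, this does not change whether sublinear regret is possible.

**Proposition 1** (Unknown Rewards). *There is an algorithm that is given everything except $\mu$ and has regret $O(\ln^2T)$ on each regular instance with $\rho=0$. The implied constant depends on the instance.*

*Proof:* Let $N=\lceil\ln^2T\rceil$. For each $k\in[S]$, user $u$ selects server $u+k$ modulo $S$ for $N$ rounds. It estimates $\mu_{u,s}$ from the rounds with $Y_uX_{l_u^t,s}>0$, using zero if there are none. If such rounds are possible, irreducibility gives $\Omega(N)$ of them except with probability $e^{-\Omega(N)}$. By Hoeffding's inequality, all weights are estimated within $\Delta/(3U)$, except with probability $e^{-\Omega(N)}$. Zero weights are estimated exactly.

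The users exchange their sample counts and success counts in $O(\log N)$ rounds. To transmit a bit, the receiver selects server 1, the sender selects server 1 or 2, and everyone else selects server 2. They then run the virtual-location procedure of Theorem 1 for the estimated instance.

Suppose the estimates are accurate. All truly optimal choices of servers earn the same positive-weight matching, so they have equal estimated value. Every other choice has smaller estimated value. The two instances therefore have the same errors, and both have $v_{T'}=0$ for all $T'$. The procedure then errs only before the copies meet, at expected cost $O(1)$. Inaccurate estimates contribute $UTe^{-\Omega(N)}=O(1)$. ∎

### B. Two Decidable Cases

In a regular instance, let $\sigma_u(l)$ be the server of $u$ in the optimal matching at $l$, or $\bot$ if $u$ is idle. Let $P$ be the joint mobility chain and $\nu$ its stationary distribution.

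**Theorem 2** (Criterion for Lazy Mobility). *Consider a regular instance in which every $P_u$ has a positive diagonal. Then $\rho=0$ if and only if each $\sigma_u(l)$ depends only on $l_u$. Otherwise there are $u,l,l'$ with $l_u=l'_u$ and $\sigma_u(l)\ne\sigma_u(l')$ such that*

$$\rho\ge\Delta\,\nu(l)\min\{P(l,l),P(l,l')\}>0. \tag{2}$$

*Proof:* If each $\sigma_u$ depends only on $l_u$, user $u$ selects $\sigma_u$, or the dead server when idle. No errors occur.

Otherwise $\sigma_u$ differs at two vectors that agree in coordinate $u$. We can pass from one to the other by moving one other user at a time along transitions of its chain. Some step $l\to l'$ changes $\sigma_u$, and $P(l,l')>0$ because the diagonals are positive.

No choice of $u$ is error-free at both $l$ and $l'$. Indeed, at one of them $u$ is matched to a server $s$ and must select it. At the other, this choice could be error-free only if $u$ were idle and $s$ unmatched. Adding $(u,s)$ would then improve the optimal matching.

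Now condition on the seed and on a history ending at $l$. User $u$ makes the same next choice whether the system stays at $l$ or moves to $l'$. An error thus has conditional probability at least $\min\{P(l,l),P(l,l')\}$. Since $\Pr(l^t=l)\to\nu(l)$, we obtain (2). ∎

For the second case we use the following result of [7], [10], as stated in [11, Theorem 2]. Consider a synchronous game on a finite graph, with perfect recall and an $\omega$-regular winning condition. Suppose the players can be ordered so that each one's observation of a position determines the next one's. Then it is decidable whether they have a joint strategy that wins against every behavior of the environment.

**Proposition 2** (Three Users). *For regular instances with at most three users, of whom one is mobile, it is decidable whether $\rho>0$.*

*Proof:* By Theorem 1 and König's lemma, $\rho=0$ exactly when some deterministic algorithm never errs from some initial location. For each initial location, this is a finite game with a safety objective. A position records the mobile user's location, the previous collision bits and whether an error has occurred.

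We may let the mobile user observe the whole position, since its trajectory determines a deterministic execution. With two users, the observations are then ordered.

Consider three users. The optimal matching is the same at all locations where the mobile user is idle. If both static users are idle at such a location, all their weights are zero. They can remain on the dead server, so $\rho=0$.

Otherwise some static user $A$ is never idle together with the mobile user. In an error-free round, $A$ collides exactly when it selects the same server as the other static user $R$. By induction, $R$ can compute all choices and collision bits of $A$ until an error occurs. Giving $R$ these bits therefore does not change whether the game can be won. The observations are now ordered: the mobile user, then $R$, then $A$. ∎

## V. A Four-User Network That Simulates Games

### A. Construction

**The Network.** There is one mobile user $M$, three static users $A,B,R$, and four servers $a,b,0,1$. Each location of $M$ has type $a$, $b$ or $\circ$, according to whether it is in range of only $a$, only $b$, or neither. User $M$ has weight 1 at the server in range. User $A$ has weight $1/2$ at $a$, and $B$ has weight $1/2$ at $b$. All other weights are zero.

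Every instance on this network is regular, with $\Delta=1/2$. Table I lists the error-free choices.

| Type of $M$'s location | On $a$ | On $b$ | Idle, each on 0 or 1 |
|---|---|---|---|
| $\circ$ | $A$ | $B$ | $M,R$ |
| $a$ | $M$ | $B$ | $A,R$ |
| $b$ | $A$ | $M$ | $B,R$ |

TABLE I: Error-free rounds on the four-user network.

One idle user can *send* a bit $z$ to the other by selecting server $z$ while the other *listens* on server 1. Thus $R$ can relay bits from $M$ to $A$ and $B$. However, $A$ and $B$ must know beforehand exactly when to listen.

**Referees.** Let $\Sigma=\{0,\dots,15\}$. A *referee* is a finite Markov chain with rational probabilities whose transitions each print a pair in $\Sigma^2$. It starts in a non-final state and stops in a final state with probability one. Each final state $q$ carries a set $K_q\subseteq[4]^2$ of forbidden answers.

A run prints two *questions* $x,y$ of a common length, whose mean we denote by $\bar n\ge1$. We require a prefix-free set $W\subseteq\Sigma^*$ such that both questions always lie in $W$ and

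$$\Pr(x=w)=\Pr(y=w)=16^{-|w|}\qquad\text{for all }w\in W. \tag{3}$$

The questions may be correlated. Two players each see one question and try to avoid a forbidden pair of answers. Their least probability of losing is

$$\eta=\inf_{f,g:W\to[4]}\Pr\big[(f(x),g(y))\in K_q\big]. \tag{4}$$

**Sessions.** The mobile user performs independent *sessions*. A session runs the referee to obtain $x,y,q$, and then draws one more pair of letters $(\alpha,\beta)$:

- For each $(i,j)\in K_q$, with probability $1/32$ it performs *test $(i,j)$*. Then $(\alpha,\beta)$ is uniform on $\{(0,0),(i,0),(0,j)\}$.
- With the remaining probability, which is at least $1/2$, it draws $\alpha$ uniformly from $\Sigma$ and sets $\beta=\alpha$.

The session consists of *frames*, and its $k$th frame carries the $k$th letters of $x\alpha$ and $y\beta$. The last frame is the *answer frame*. Table II gives the location types within a frame. There $(\alpha^-,\beta^-)$ denotes the pair carried by the previous frame, which may belong to the previous session.

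| Rounds | Type |
|---|---|
| 1–9 | $\circ$ |
| 10–25 | $a$ in round $10+\alpha^-$, otherwise $\circ$ |
| 26–41 | $b$ in round $26+\beta^-$, otherwise $\circ$ |
| 42, 43, 44 | $\circ,\ a,\ b$ |
| 45–50 | $\circ,\ \circ,\ a,\ a,\ b,\ b$ |
| 51 | $\circ$; present only in an answer frame carrying $(15,15)$ |

TABLE II: Location types within a frame.

**The Mobility Chain.** The letters of a frame are drawn on entering round 1, except in a test. In a test, $(i,j)$ is drawn on entering round 1, but *the letters are drawn only on entering round 42*.

A location records the round number, the referee's state, the kind of frame (including $(i,j)$ in a test), the previous letters, and the current letters once drawn. The last location of a session records only the end of the session and $(\alpha,\beta)$. Let $l^*$ be this location for $(0,0)$. We start at $l^*$ and keep only the locations reachable from it.

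This defines a Markov chain whose number of locations is at most a constant times the number of referee states. It is irreducible, since every new session ends at $l^*$ with positive probability. Consider two consecutive sessions leading from $l^*$ to $l^*$, the first of which ends with $(0,0)$. Replacing this pair by $(15,15)$ adds exactly one round. Hence the chain is aperiodic.

**Theorem 3** (Simulation). *For every referee, the resulting instance satisfies*

$$10^{-6}\,\frac{\eta}{\bar n}\le\rho\le\frac{\eta}{\bar n}. \tag{5}$$

*If some $f,g$ never give a forbidden pair, there is an algorithm that makes no errors from $l^*$. It is computable if $f$, $g$ and $W$ are.*

We prove the two bounds in turn. Both use the mean session length $\bar\tau$, which satisfies $50\bar n\le\bar\tau\le50(\bar n+1)+1\le101\bar n$.

### B. From Answers to an Algorithm

For $i\in[4]$, let $E_i$ encode a letter by exchanging the values $i$ and 4 and writing the result in four bits, most significant first. For $\alpha\in\{0,\dots,4\}$, the first bit of $E_i(\alpha)$ is 0, and the second is 1 exactly when $\alpha=i$.

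> **Algorithm 1:** Relaying with answer functions $f,g$.
>
> **Codes:** Before the answer frame, $A$ and $B$ use $E_4$. In the answer frame, $A$ uses $E_{f(x)}$ and $B$ uses $E_{g(y)}$.
>
> **For each frame**, users follow Table I except in step 3b. Idle users with nothing to communicate select server 0.
>
> 1) In rounds 1–9, $M$ sends $R$ the letters of the frame or, in a test, the pair $(i,j)$.
> 2) Outside a test, $R$ sends $A$ and $B$ their codewords during their four listening rounds.
> 3) In test $(i,j)$, $R$ sends both users the first bit 0. Let $s_A,s_B$ be the second bits of their codewords.
>    - a) If $j\ne g(y)$, then $M$ sends $s_A$ in round 42. User $R$ sends $s_A$ to $A$ and 0 to $B$.
>    - b) If $j=g(y)$, then $M$ sends $s_B$ in round 42. User $R$ sends 0 to $A$ and $s_B$ to $B$. If $s_A=1$, then $M$ selects server 1 in round 43, so that $A$ hears 1.
>    - c) In rounds 45–46, $M$ tells $R$ which of the three pairs was drawn. User $R$ then sends the remaining bits.

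*Proof of the upper bound in Theorem 3:* We show by induction that, at the end of each frame, $A$ and $B$ know their own letters so far and $R$ knows both sequences.

Given this knowledge, each user can identify its communication rounds in the next frame. It also recognizes the answer frame, because $W$ is prefix-free, and it knows whether round 51 occurs. Step 1 has $256+16\le2^9$ possible messages. In step 3a we have $s_B=0$. So in every case $A$ and $B$ hear the correct codewords, and $R$ learns both letters.

The only error is the deviation in step 3b, which loses 1. It occurs exactly when the test is $(f(x),g(y))$ and the letters are $(f(x),0)$. The expected loss per session is therefore $\Pr[(f(x),g(y))\in K_q]/96$. The renewal-reward theorem and the infimum in (4) give $\rho\le\eta/(96\bar\tau)\le\eta/\bar n$. If the answers are never forbidden, the deviation never occurs. ∎

### C. From an Algorithm to Answers

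An arbitrary algorithm might try to tell $A$ something about $B$'s question. The next lemma shows that there is almost no room to do so without errors.

**Lemma 1** (Error Probability). *Fix any distributed algorithm. Condition on its seed and on the trajectory up to the start of a session. The conditional probability $\delta$ of an error during this session or the next is at least $\eta/224$.*

*Proof:* Number rounds from the start of the first of the two sessions. Call $\omega=x\alpha$, with $x\in W$ and $\alpha\in\Sigma$, a *message*. By (3), $\lambda(\omega)=16^{-|\omega|}$ is a probability distribution on messages.

*Step 1: The bits heard determine the message.* Suppose the first session carries a message $\omega$ of length $k$ for $A$. The first $4k+1$ rounds of type $a$ depend only on $\omega$, and we call them its *schedule*. For $1\le r\le k$, the $(4r+1)$th of these rounds is

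$$50r+10+\omega_r+\mathbf 1[r=k\text{ and }\omega_k=15]. \tag{6}$$

Thus different messages have different schedules.

For $h\in\{0,1\}^{4k}$, simulate $A$ alone, continuing from its fixed history. Give it collision bit 0 whenever it selects $a$, and the next bit of $h$ otherwise. Say that $h$ *spells* a message $\omega$ of length $k$ if the first $4k+1$ rounds in which $A$ does not select $a$ form the schedule of $\omega$. If both sessions are error-free, Table I shows that the bits $A$ hears while idle in the first session spell its message.

A string spells at most one message. Moreover, the strings that spell messages form a prefix-free set. Indeed, suppose $h$ spells $x\alpha$ and a proper extension of $h$ spells $x'\alpha'$. Applying (6) for $r\le|x|$ shows that $x$ is a proper prefix of $x'$, which is impossible in $W$.

*Step 2: Most messages have exactly one spelling.* Let $N(\omega)$ count the strings that spell $\omega$. Kraft's inequality gives $\sum_\omega\lambda(\omega)N(\omega)\le1$, and hence

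$$\lambda(N\ge2)\le\lambda(N=0).$$

The session carries $\omega$ with probability at least $\lambda(\omega)/2$, and carrying a message with $N(\omega)=0$ forces an error. So $\lambda(N=0)\le2\delta$, and $\lambda(N\ne1)\le4\delta$.

Call $x$ *good* if $N(x\alpha)=1$ for every $\alpha\in\Sigma$. By (3),

$$\Pr(x\text{ is not good})\le16\,\lambda(N\ne1)\le64\delta. \tag{7}$$

The same argument applies to $B$, with 26 in place of 10 in (6).

*Step 3: The spellings define answers.* For good $x$, let $h_A(x\alpha)$ be the unique spelling of $x\alpha$ with its last two bits deleted. In an error-free execution, these are the bits $A$ has heard through round 43 of the answer frame.

The spellings of $x0,x1,\dots,x4$ are five distinct strings of equal length. At most four such strings can agree outside their last two bits. We can therefore choose $f(x)\in[4]$ with

$$h_A(x\,f(x))\ne h_A(x0). \tag{8}$$

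Define $h_B$ and $g$ in the same way. The string $h_B$ contains the bits $B$ has heard through round 44. On questions that are not good, define $f$ and $g$ arbitrarily.

*Step 4: Forbidden answers force errors.* Fix a run of the referee in which $x,y$ are good and $(i,j)=(f(x),g(y))\in K_q$. Suppose test $(i,j)$ is performed. By (8) and its counterpart for $B$, the three possible pairs $(\alpha,\beta)$ give three distinct values of

$$\big(h_A(x\alpha),\,h_B(y\beta)\big). \tag{9}$$

Suppose each of the three pairs occurs in some execution that extends this run and test and is error-free through both sessions. These executions coincide through round 41 of the answer frame, since the letters have not yet been drawn.

In round 42, neither $A$ nor $B$ collides, and $R$ observes one bit. Two of the three executions give $R$ the same bit. In those two, all static users have the same histories, so they make the same choices in round 43. User $M$ selects $a$ in both, so all collision bits in round 43 agree. The same reasoning applies to round 44, where $M$ selects $b$. The two executions thus have the same value of (9), a contradiction.

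Hence one of the three pairs makes an error certain. Given the referee's run, the test and this pair occur with probability $\frac1{32}\cdot\frac13=\frac1{96}$. The probability that both questions are good and their answers are forbidden is therefore at most $96\delta$. Together with (7), this gives

$$\eta\le64\delta+64\delta+96\delta=224\delta.\qquad∎$$

*Proof of the lower bound in Theorem 3:* Take any algorithm for horizon $T$ and extend it arbitrarily to later rounds. Let $m=\lfloor T/(2\bar\tau)\rfloor$, and let $Z$ count those of the first $m$ sessions that contain an error. Applying Lemma 1 to disjoint pairs of sessions gives $\mathbb E Z\ge\lfloor m/2\rfloor\eta/224$.

By the law of large numbers, these sessions end by round $T$ with probability $1-o(1)$, regardless of the algorithm. Since $Z\le m$ and each error loses at least $1/2$,

$$V_T(l^*)\ge\frac{\eta T}{1792\,\bar\tau}-o(T).$$

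Theorem 1 and $\bar\tau\le101\bar n$ complete the proof. ∎

## VI. Performance Limits of a General Lower Bound

### A. Undecidability

We apply Theorem 3 to a consensus game in the sense of [8].

**Theorem 4** (Linear Regret Is Undecidable). *From a deterministic Turing machine, one can compute an instance on the four-user network with the following properties.*

1. *If the machine does not halt on blank input, a computable distributed algorithm has zero regret from $l^*$ at every horizon.*
2. *If it halts, then $\rho>0$, so every distributed algorithm has regret $\Omega(T)$ from every initial location.*

*Proof:* Assume the machine has one tape and its start state is not halting. A *configuration* is a finite row of tape cells, exactly one of which is marked with the head and the state. It is *initial* if the cells are blank and the state is the start state. Write $c\to c'$ if one step turns $c$ into $c'$ and the head stays within the row. Halting configurations have no successor. Encode each cell by a fixed-length block over $\{0,\dots,14\}$, and end each configuration with the letter 15.

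At each step, the referee prints $(15,15)$ and stops with probability $1/16$. Otherwise it prints a uniform pair from $\{0,\dots,14\}^2$. Then (3) holds with $W=\{0,\dots,14\}^*15$.

The referee also runs a deterministic finite automaton on the printed pairs. It checks whether $x,y$ encode configurations $c,c'$ with $c=c'$ or $c\to c'$. Finite memory suffices because a step changes only cells next to the head. If the check fails, all answers are allowed. If it succeeds, the answers must be equal. In addition, they must be $(1,1)$ if $c=c'$ is initial, and $(2,2)$ if $c=c'$ is halting.

Suppose the machine does not halt. Let $f=g$ equal 2 on configurations from which zero or more steps of $\to$ reach a halting configuration, and 1 on all other words. This function is computable, since there are finitely many configurations of each length. It is preserved by $\to$, and it equals 1 on initial configurations and 2 on halting ones. Theorem 3 gives an algorithm with no errors.

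Suppose the machine halts. A sufficiently long row contains its entire computation $c_0\to\dots\to c_r$. Each question pair $(c_k,c_k)$ and $(c_k,c_{k+1})$ has positive probability. Answering all of them correctly would require

$$1=f(c_0)=g(c_1)=f(c_1)=\dots=f(c_r)=2.$$

So every $f,g$ fails on one of these finitely many pairs. Hence $\eta>0$, and $\rho>0$ by Theorem 3. ∎

By Theorem 1, the instances with $\rho>0$ can be enumerated. Recognizing linear regret is therefore equivalent to the halting problem. This also rules out an explicit bound, like (2), that covers every instance with linear regret.

**Corollary 1** (No Computable Lower Bound). *There is no computable map $\phi$ from instances on the four-user network to positive rationals such that $\rho\ge\phi$ whenever $\rho>0$.*

*Proof:* Given such a map, compute $v_T$ for some $T>C/\phi$. If $v_T>0$, then $\rho>0$. If $v_T=0$, then (1) gives $\rho\le C/T<\phi$, so $\rho=0$. This contradicts Theorem 4. ∎

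### B. Hardness for Large Regret Rates

The positive rates in Theorem 4 can be extremely small. The problem remains hard when the rate is promised to be either zero or at least inverse-logarithmic.

We use Petrank's theorem [13]: for some $\epsilon>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\epsilon$ fraction of the edges monochromatic.

**Theorem 5** (Gap Hardness). *There is a constant $c>0$ such that, on the four-user network with an explicitly given mobility chain, it is NP-hard to distinguish instances that admit zero regret at every horizon from instances with $\rho\ge c/\log L$.*

*Proof:* Take a graph with $m\ge1$ edges, and let $n$ be least with $16^n\ge2m$. Identify its $2m$ half-edges with distinct words of $W=\Sigma^n$. They make up at least $1/16$ of $W$.

The referee draws $x$ uniformly from $W$. If $x$ is not a half-edge, it sets $y=x$ and allows all answers. Otherwise it performs one of two equally likely checks:

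- *Edge check:* $y$ is the other half of the same edge. The answers must be distinct elements of $[3]$.
- *Vertex check:* $y$ is a uniform half-edge at the same vertex. The answers must be equal.

Both checks preserve the uniform distribution on half-edges, so (3) holds. The referee makes these choices on its first transition, stores them, and prints the words letter by letter. The instance can thus be built in polynomial time, with $\bar n=n$ and $L\ge16^n$.

If the graph is 3-colorable, both players answer with the color of their half-edge's vertex. They never lose, so zero regret is possible.

In the other case, fix $f,g$, and let $\eta_e,\eta_v$ be their failure probabilities given an edge check and a vertex check. At each non-isolated vertex $u$, draw independent uniform half-edges $e_u,e'_u$, and color $u$ with $\min\{f(e_u),3\}$.

Take a uniform half-edge $x$, at vertex $u$, whose other half $x'$ is at $v$. The pair $(x,x')$ is distributed as an edge check. Each of $(e_u,e'_u)$, $(x,e'_u)$ and $(e_v,x')$ is distributed as a vertex check. If all four checks pass, then

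$$f(e_u)=g(e'_u)=f(x)\qquad\text{and}\qquad f(e_v)=g(x')$$

are distinct elements of $[3]$, so the edge is properly colored. Hence $\epsilon\le\eta_e+3\eta_v$. The players lose with probability at least $(\eta_e+\eta_v)/32\ge\epsilon/96$. Theorem 3 now gives $\rho\ge10^{-6}\epsilon/(96\log_{16}L)$. ∎

Centralized Edge-MSL achieves sublinear regret with one matching computation per round [1]. An efficient distributed counterpart is unlikely to exist, even for instances where perfect coordination is possible.

**Corollary 2** (No Efficient Algorithm). *Fix $\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no distributed algorithm running in time polynomial in the instance size and $T$ has regret at most $\mathrm{poly}(L)\,T^{1-\gamma}$ on all four-user instances that admit zero regret.*

*Proof:* In Theorem 5, each session lasts at most $101n$ rounds. On the negative instances, Lemma 1 therefore gives regret at least $\lfloor T/(202n)\rfloor\,\epsilon/(96\cdot448)$ from $l^*$. For a suitable $T=\mathrm{poly}(L)$, this exceeds the assumed guarantee by at least 1. The total loss lies in $[0,3T/2]$, so polynomially many simulations estimate the regret within $1/3$ with high probability. This distinguishes the two cases of Theorem 5. ∎

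**Remark 1** (Rare Changes). Adding $D$ rounds of type $\circ$ at the start of each frame changes only the offsets and constants in Section V. The optimal allocation then changes in an $O(1/D)$ fraction of rounds. Theorems 4 and 5 thus hold under any fixed positive bound on this fraction, with $c$ depending on the bound.

## VII. Conclusion

With collision feedback, the linear lower bound of Edge-MSL cannot be extended to an effective criterion for general Markov mobility. On one fixed network with four users, recognizing linear regret is equivalent to the halting problem, and separating zero regret from an inverse-logarithmic rate is NP-hard. Among regular instances with one mobile user, four is the smallest number of users for which the problem is undecidable.

Our constructions let the mobile user foresee changes in its range. They therefore do not contradict Theorem 2 of [1] under its hypothesis that such a change can occur in every round. For regular instances with lazy chains, our Theorem 2 determines exactly when regret is linear. We leave open the case of lazy chains with tied optimal allocations, and the case of servers that relay messages.

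## References

[1] T. Kim, J. Zuo, X. Zhang, and C. Joe-Wong, "Edge-MSL: Split learning on the mobile edge via multi-armed bandits," in *IEEE INFOCOM*, 2024.

[2] I. Bistritz and A. Leshem, "Distributed multi-player bandits – a game of thrones approach," in *NeurIPS*, 2018.

[3] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *NeurIPS*, 2019.

[4] G. Xiong and J. Li, "Decentralized stochastic multi-player multi-armed walking bandits," arXiv:2212.06279, 2022.

[5] S. Arroues-Paykin, E. Boursier, and V. Perchet, "Approximating optimal policies in heterogeneous asynchronous multi-player bandits," arXiv:2610.18514, 2026.

[6] G. L. Peterson and J. H. Reif, "Multiple-person alternation," in *IEEE FOCS*, 1979.

[7] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *IEEE FOCS*, 1990.

[8] D. Berwanger and M. van den Bogaard, "Consensus game acceptors and iterated transductions," arXiv:1501.07131, 2015.

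[9] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126, 2026.

[10] O. Kupferman and M. Y. Vardi, "Synthesizing distributed systems," in *IEEE LICS*, 2001.

[11] D. Berwanger, A. B. Mathew, and M. van den Bogaard, "Hierarchical information and the synthesis of distributed strategies," arXiv:1506.03883, 2015.

[12] C. T. Li, "The undecidability of network coding with some fixed-size messages and edges," arXiv:2109.08991, 2021.

[13] E. Petrank, "The hardness of approximation: Gap location," *Computational Complexity*, vol. 4, pp. 133–157, 1994.
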